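# A Short Proof of the #P-Hardness of Two-Stage Stochastic Programs with Fixed Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanasusanto, Kuhn and Wiesemann (*Mathematical Programming*, 159:557–569, 2016) proved that the expected recourse value of a linear two-stage stochastic program with fixed recourse and independent uniform data is #P-hard to compute to an exponentially small error. Their argument passes through polytope volumes, polynomial interpolation and numerical differentiation. We give a short proof that uses none of these. After clearing denominators, the difference of two expected recourse values equals, up to a known sign and modulo a power of two, the number of perfect matchings of a given bipartite graph. The proof applies to the same second-stage problem with binary-encoded data and tolerates a larger error. Its only external ingredient is Valiant's theorem on the permanent.

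**Keywords:** stochastic programming; complexity theory; #P-hardness.

## 1 Introduction

A linear two-stage stochastic program with fixed recourse can be written as

$$
\begin{aligned}
\text{maximize}\quad & \boldsymbol c^\top\boldsymbol x+\mathbb E\big[Q(\boldsymbol x,\tilde{\boldsymbol\xi})\big]\\
\text{subject to}\quad & \boldsymbol A\boldsymbol x=\boldsymbol b,\ \ \boldsymbol x\ge\boldsymbol 0,
\end{aligned}
\tag{1}
$$

where $Q(\boldsymbol x,\boldsymbol\xi)=\max\{\boldsymbol q(\boldsymbol\xi)^\top\boldsymbol y:\boldsymbol T(\boldsymbol\xi)\boldsymbol x+\boldsymbol W\boldsymbol y=\boldsymbol h(\boldsymbol\xi),\ \boldsymbol y\ge\boldsymbol 0\}$ and the maps $\boldsymbol q$, $\boldsymbol T$ and $\boldsymbol h$ are affine. Throughout this note, $\tilde{\boldsymbol\xi}$ is uniformly distributed on $[0,1]^k$.

To study the complexity of (1), Dyer and Stougie [5] introduced the second-stage problem

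$$
\begin{aligned}
\text{maximize}\quad & \boldsymbol\xi^\top\boldsymbol y-\beta z\\
\text{subject to}\quad & \boldsymbol 0\le\boldsymbol y\le\boldsymbol\alpha z,\ \ z\in[0,1]
\end{aligned}
\tag{2}
$$

with parameters $\boldsymbol\alpha\in\mathbb R^k_+$ and $\beta\in\mathbb R_+$. We write $\mathcal Q(\boldsymbol\alpha,\beta)$ for its expected optimal value. Hanasusanto, Kuhn and Wiesemann found an error in the hardness proof of [5] and repaired it. Their main result [7, Theorem 1] states that computing $\mathcal Q(\boldsymbol\alpha,\beta)$ to within an absolute accuracy of $\delta$ is #P-hard if

$$
\delta<\left(\frac{\alpha_k}{2\,k!\,(1+\alpha_k)(\|\boldsymbol\alpha\|_1+2)^k(k+1)^{k+1}\prod_{j=1}^k\alpha_j}\right)^2.
\tag{3}
$$

The proof in [7] builds on the work of Dyer and Frieze [4]. They show that a signed count of knapsack solutions is #P-hard, and they recover this count by interpolation from the volumes of $k+1$ knapsack polytopes. The authors of [7] control the interpolation error with Gautschi's bound on inverse Vandermonde matrices [6]. They then express each volume through a derivative of $\mathcal Q$, replace that derivative with a difference quotient, and control the resulting error by bounding the second derivative.

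More recently, Buchheim [3] proved that problem (1) is strongly #P-hard, and that it remains #P-hard for a single uniform random variable. His proof of strong hardness is short, but it starts from the theorem of Brightwell and Winkler [2] that the volume of an order polytope is #P-hard to compute. Both results concern second-stage problems other than (2). For the recourse function of problem (2), he refers to [7].

We prove the main result of [7] directly, with two evaluations of $\mathcal Q$ in place of $2(k+1)$. Up to a known factor, $\mathcal Q(\boldsymbol\alpha,\beta)$ is an alternating sum of $(k+1)$-th powers. If all $\alpha_j$ are multiples of an integer $p$ and $\beta$ is one less than a multiple of $p$, then each nonzero power is congruent to $1$ modulo $p$. The powers therefore disappear modulo $p$, and a signed count remains. Since the sum is an integer, the error analysis reduces to rounding.

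The ingredients of this argument are familiar. The alternating sum is an integrated form of a classical formula for the volume of a truncated cube [1, 9], and the observation that this formula hides a hard signed count is due to Dyer and Frieze [4]. Reading a coefficient of an integer polynomial from the digits of a single value is a standard device in counting reductions, see Valiant [11]. We encode graphs by integers as in Karp's reduction from exact cover to knapsack [8]. Our contribution is to combine these ideas so that the volumes, the interpolation and the differentiation all become unnecessary. We are not aware of an earlier proof along these lines.

Section 2 proves the main result and then extends it to approximately optimal decisions. Section 3 discusses the scope of the argument.

**Notation** We set $[k]=\{1,\dots,k\}$ and $\alpha(S)=\sum_{j\in S}\alpha_j$ for $S\subseteq[k]$. We write $t_+=\max\{t,0\}$ and $t_+^r=(t_+)^r$. For a vector $\boldsymbol\alpha$ with $k$ positive components, we abbreviate

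$$
D=D(\boldsymbol\alpha)=(k+1)!\prod_{j=1}^k\alpha_j .
$$

Inputs and outputs of algorithms are rational numbers in binary encoding. As in [7], accuracies may depend on the instance, and hardness refers to polynomial-time Turing reductions.

## 2 Stochastic Programs with Fixed Recourse

We begin by evaluating the expected recourse value in closed form.

**Lemma 1.** *If $\alpha_1,\dots,\alpha_k>0$, then $\mathcal Q(\boldsymbol\alpha,\beta)=\mathbb E[(\boldsymbol\alpha^\top\tilde{\boldsymbol\xi}-\beta)_+]$ and*

$$
D\,\mathcal Q(\boldsymbol\alpha,\beta)=\sum_{S\subseteq[k]}(-1)^{k-|S|}\,\big(\alpha(S)-\beta\big)_+^{k+1}.
\tag{4}
$$

*In particular, $D\,\mathcal Q(\boldsymbol\alpha,\beta)$ is an integer if $\boldsymbol\alpha$ and $\beta$ are integral.*

*Proof.* Since $\boldsymbol\xi\ge\boldsymbol 0$, the choice $\boldsymbol y=\boldsymbol\alpha z$ is optimal in (2) for each fixed $z$. Maximizing over $z$ gives the optimal value $(\boldsymbol\alpha^\top\boldsymbol\xi-\beta)_+$. We integrate this function over $\xi_1,\dots,\xi_k$, in that order, using

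$$
\int_0^1(t+\alpha_j\xi_j)_+^{j}\,\mathrm d\xi_j=\frac{(t+\alpha_j)_+^{j+1}-t_+^{j+1}}{(j+1)\,\alpha_j}\qquad\forall t\in\mathbb R.
$$

The $j$-th integration raises the exponent to $j+1$ and divides by $(j+1)\alpha_j$. It also splits each term into one that contains $\alpha_j$ (the case $j\in S$) and one of opposite sign that does not (the case $j\notin S$). After $k$ integrations we obtain (4). $\square$

We can now state the main result.

**Theorem 1.** *Computing the expected recourse value $\mathcal Q(\boldsymbol\alpha,\beta)$ of problem (2) to within an absolute accuracy of $\delta$ is #P-hard, even for positive integers $\alpha_1,\dots,\alpha_k,\beta$, if*

$$
\delta<\frac1{2D}=\frac{1}{2\,(k+1)!\prod_{j=1}^k\alpha_j}.
\tag{5}
$$

*In particular, the problem is #P-hard for $\boldsymbol\alpha\in\mathbb R^k_+$ and $\beta\in\mathbb R_+$ if $\delta$ satisfies (3).*

We reduce from the following problem. It amounts to computing the permanent of a 0/1 matrix and is #P-hard by Valiant's theorem [10].

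> #PERFECTMATCHING
>
> **Instance.** A bipartite graph with vertices $1,\dots,2n$ and edges $E_1,\dots,E_k$, where $n,k\ge1$.
>
> **Question.** What is the number $M$ of perfect matchings of the graph?

*Proof of Theorem 1.* Given the graph, set

$$
p=2^k,\qquad \alpha_j=\sum_{u\in E_j}p^u\ \ \ \forall j\in[k],\qquad b=\sum_{u=1}^{2n}p^u .
$$

Identify each $S\subseteq[k]$ with a set of edges. The coefficient of $p^u$ in $\alpha(S)$ is the number of edges of $S$ that meet vertex $u$, which is at most $k<p$. By the uniqueness of base-$p$ expansions, $\alpha(S)=b$ holds if and only if $S$ is a perfect matching. In that case $|S|=n$.

Let $t$ be any multiple of $p$. Every $\alpha(S)$ is also a multiple of $p$, so $(\alpha(S)-t+1)_+^{k+1}$ is congruent to $1$ modulo $p$ if $\alpha(S)\ge t$, and it is zero otherwise. Lemma 1 thus gives

$$
D\,\mathcal Q(\boldsymbol\alpha,t-1)\equiv\sum_{S:\ \alpha(S)\ge t}(-1)^{k-|S|}\pmod p .
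$$

We subtract the congruence for $t=b+p$ from the one for $t=b$. Only the sets with $\alpha(S)=b$ remain, and therefore

$$
D\,\mathcal Q(\boldsymbol\alpha,b-1)-D\,\mathcal Q(\boldsymbol\alpha,b+p-1)\equiv(-1)^{k-n}M\pmod p .
\tag{6}
$$

Perfect matchings are nonempty subsets of $[k]$, so $0\le M<2^k=p$. Hence (6) determines $M$.

Both terms on the left-hand side of (6) are integers. If $\delta$ satisfies (5), we obtain them exactly by multiplying $\delta$-approximations of the two expected recourse values by $D$ and rounding to the nearest integer. The numbers $\alpha_j$ and $b$ have $O(nk)$ bits and $D$ has $O(nk^2)$ bits, so the reduction runs in polynomial time.

Finally, for positive integers $\alpha_j$, the fraction inside the square in (3) is smaller than $1/(2D)<1$. On our instances, (3) therefore implies (5). $\square$

The main result is now proved. The integrality in Lemma 1 also shortens the bisection argument that [7] uses to pass from expected recourse values to decisions. For a parameter $c\in\mathbb R$, consider the following instance of (1) from [7]:

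$$
\begin{aligned}
\text{maximize}\quad & f(x)=-cx+\mathbb E\big[Q(x,\tilde{\boldsymbol\xi})\big]\\
\text{subject to}\quad & x\in[0,1].
\end{aligned}
\tag{7}
$$

Here $Q(x,\boldsymbol\xi)$ is the optimal value of (2) with the constraint $z\in[0,1]$ replaced by $z\in[0,x]$. Let $f^\star$ be the optimal value of (7). A decision $x\in[0,1]$ is *$\epsilon$-optimal* if $|f^\star-f(x)|\le\epsilon\max\{1,|f^\star|\}$.

**Theorem 2.** *Finding an $\epsilon$-optimal decision for problem (7) is #P-hard if $\epsilon<1/(4D)$, even for positive integers $\alpha_1,\dots,\alpha_k,\beta$ with $\beta\le\|\boldsymbol\alpha\|_1$.*

*Proof.* By Theorem 1, it suffices to compute the integer $N=D\,\mathcal Q(\boldsymbol\alpha,\beta)\in[0,D\|\boldsymbol\alpha\|_1]$. We may assume that $\beta\le\|\boldsymbol\alpha\|_1$, since $N=0$ otherwise.

For an integer $m$, set $c=(m+\frac12)/D$. Then $f(x)=gx$, where $g=\mathcal Q(\boldsymbol\alpha,\beta)-c$ satisfies $|g|\ge1/(2D)$. The optimal decision is $x^\star=1$ if $N>m$ and $x^\star=0$ otherwise. As $|f^\star|\le|g|$, every $\epsilon$-optimal decision $x$ satisfies

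$$
|x-x^\star|\le\frac{\epsilon\max\{1,|g|\}}{|g|}\le2D\epsilon<\frac12 .
$$

Rounding $x$ thus reveals whether $N>m$. A binary search over $m$ finds $N$ with $O(\log(D\|\boldsymbol\alpha\|_1))$ such tests. $\square$

Theorem 2 implies [7, Theorem 2], whose hypothesis requires $\epsilon<\delta/8$ for some $\delta$ satisfying (3). We close the section with a consequence that contains [7, Corollary 1].

**Corollary 1.** *Computing $\mathbb E[(\boldsymbol\alpha^\top\tilde{\boldsymbol\xi}-\beta)_+]$ for binary-encoded positive integers $\alpha_1,\dots,\alpha_k,\beta$ to within an absolute accuracy of $\delta$ is #P-hard if $\delta$ satisfies (5). It is also #P-hard if $\delta$ is any positive constant.*

*Proof.* The first claim follows from Lemma 1 and Theorem 1. For the second, fix an integer $L>2\delta$ and set $\lambda=L\,D(\boldsymbol\alpha)$. Since $\mathcal Q(\lambda\boldsymbol\alpha,\lambda\beta)=\lambda\,\mathcal Q(\boldsymbol\alpha,\beta)$, a $\delta$-approximation of the left-hand side yields $\mathcal Q(\boldsymbol\alpha,\beta)$ to within $\delta/\lambda<1/(2D(\boldsymbol\alpha))$. $\square$

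## 3 Conclusion

The #P-hardness of evaluating problem (2) to high accuracy follows from one elementary integral and the congruence (6). Like the reduction in [7], ours uses exponentially large coefficients and therefore establishes hardness only in the weak sense. This limitation is inherent in problem (2) with integer data: expanding the polynomial $\prod_j(X^{\alpha_j}-1)$ groups the terms of (4) by the value of $\alpha(S)$, which evaluates the sum in pseudo-polynomial time. Strong hardness for other fixed-recourse problems is proved in [3].

For the same reason, the constant absolute accuracy in Corollary 1 is exponentially small compared with the coefficients of the hard instances. Our results therefore do not rule out efficient approximation to a moderate relative accuracy. We have also not revisited the separate results of [7] on random recourse.
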